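# Federated Distillation Under Bandwidth Budgets: A Short Proof of the Training Resource Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Sites that cannot share records can still train one language model by sending a hub their rounded predictions on common texts. The training resource law of Dubey and Huo bounds the Kullback–Leibler (KL) risk of that model in terms of the samples, texts, and bits used. Their proof compares softmax Hessians at several points and relies on symmetrization, bounded differences, and vector contraction. We give a shorter proof that uses none of these. It rests on two elementary facts, each applied twice: the square root of the KL divergence obeys a triangle inequality up to one linear factor, and centered noise on the logits adds little log-loss. We recover the full theorem, with its original assumptions and constants, from a stronger bound. The exponential prefactors become linear, and the vocabulary size disappears.

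## 1 Introduction

Anyone who trains a model over slow links must decide how much data to collect and how many bits to send. Dubey and Huo (2026a) study this decision for Federated Probe-Logit Distillation (FPLD). Each site, or *node*, reports quantized logits on shared texts, the *probes*, and a hub fits a *student* model to the average. Their main training theorem (Theorem 4.2 there), the *resource law*, bounds the student's risk.

A proof has two obstacles to pass. First, the KL divergence has no triangle inequality, yet the student is linked to the target only through intermediate predictors. The original proof converts divergences into Hessian seminorms and moves between base points, paying an exponential factor for each move. Second, the student is fitted on the probes but judged on new contexts. The original proof handles this with a Rademacher complexity bound, which brings in the vocabulary size.

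We pass the first obstacle with one Cauchy–Schwarz estimate whose terms form a perfect square. For the second, we observe that the argument that bounds the cost of quantization noise also bounds the cost of Gaussian noise on the parameter. After adding such noise, a single use of Markov's inequality controls all students at once.

**Contributions.**

1. **The resource law has an elementary proof (Appendix A).** Three short lemmas suffice. They use calculus and the inequalities of Jensen, Markov, and Cauchy–Schwarz. No result of the source or of empirical process theory is invoked.
2. **The shorter proof gives a stronger bound (Section 4).** Its probe term depends on neither the vocabulary size nor the dimension, and its constants are polynomial in the quantization step.

We do not revisit the source's conformal coverage results, whose proofs are separate and already brief.

## 2 Problem formulation

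### 2.1 Setting

**Models and risk.** A predictor $P$ assigns to each context $x$ a distribution on $V$ tokens. Given features $\Phi(x)\in\mathbb R^{V\times d}$, the predictor $P_\theta$ outputs $p_\theta(x)=\operatorname{softmax}(\Phi(x)\theta)$. For a target $P^\star$ with context law $P^\star_X$, the risk is
$$R(P)=\mathbb E_{X\sim P_X^\star}\,\mathrm{KL}\bigl(P^\star(\cdot\mid X)\,\|\,P(\cdot\mid X)\bigr).$$
We write $H(p)=\operatorname{diag}(p)-pp^\top$, and $\|\cdot\|$ is the Euclidean norm.

**Nodes and probes.** Each of $K$ nodes computes a parameter $\hat\theta_i$ from $n$ examples. Put $\bar\theta=K^{-1}\sum_i\hat\theta_i$ and $\bar P=P_{\bar\theta}$. The probes $x_1,\dots,x_m$ are contexts sampled from a law $Q$.

### 2.2 Problems

The two parts of the resource law answer two questions.

- **P1.** *How much risk does the student add to that of $\bar P$?*
- **P2.** *How small is the risk of $\bar P$?*

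## 3 Method: the compressed protocol

We recall the last round of the protocol of Dubey and Huo (2026a), which is the round their theorem concerns.

### 3.1 The codec

For $b\ge1$ bits and a clip level $L>0$, the step is $\Delta=2L/(2^b-1)$. A node subtracts the midrange from its logit vector $\Phi(x_l)\hat\theta_i$ and obtains a vector $z$. The *range condition* is $\|z\|_\infty\le L$. With a dither $U_v$ that is uniform on $[-\Delta/2,\Delta/2)$ and known to the hub, the transmitted index and the decoded value are
$$J_v=\bigl\lfloor (z_v+U_v+L)/\Delta+\tfrac12\bigr\rfloor,\qquad \tilde z_v=-L+\Delta J_v-U_v.$$

### 3.2 Training

Let $\tilde p_l$ be the softmax of the average of the $K$ decoded vectors at probe $x_l$. The hub obtains the student $\hat P=P_{\hat\theta}$ by approximately minimizing
$$\mathcal L_m(\theta)=\frac1m\sum_{l=1}^m\mathrm{KL}\bigl(\tilde p_l\,\|\,p_\theta(x_l)\bigr).$$

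## 4 Theoretical results

Theorem 4.1 answers P1 and P2, and Appendix A proves it. The assumptions are those of the source.

- **(A1)** *Model.* The rows of $\Phi(x)$ have norm at most $C_\Phi$. The set $\Theta$ is convex, compact, and contained in $\{\|\theta\|\le D_\Theta\}$, and $P^\star=P_{\theta^\star}$ for an interior point $\theta^\star$. The matrix $I=\mathbb E_{P_X^\star}[\Phi^\top H(p_{\theta^\star})\Phi]$ is positive definite, and $\|u\|_I^2=u^\top Iu$. The error $e_i=\hat\theta_i^{\rm MLE}-\theta^\star$ of each local maximum-likelihood estimator satisfies $n\,\mathbb E e_ie_i^\top\to I^{-1}$, $\|\mathbb Ee_i\|=o(n^{-1/2})$, and $\mathbb P(\|e_i\|>t)=o(1/n)$ for each $t>0$.
- **(A2)** *Probes.* The probes form an i.i.d. sample from $Q$, independent of the data and dithers, and $P_X^\star\le\rho Q$ with $\rho<\infty$. Almost surely,
$$\lambda_m:=\inf_{\theta\in\Theta}\lambda_{\min}\Bigl(\frac1m\sum_l\Phi(x_l)^\top H(p_\theta(x_l))\Phi(x_l)\Bigr)>0.$$
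- **(A3)** *Data.* The nodes hold independent i.i.d. samples from the target.
- **(A4)** *Local fit.* Each $\hat\theta_i$ lies in $\Theta$ and has $\|\hat\theta_i-\hat\theta_i^{\rm MLE}\|_I\le\sqrt{2\varepsilon_{\rm opt}}$. The tuple $(\hat\theta_1,\dots,\hat\theta_K)$ is independent of the probes.
- **(A5)** *Codec.* The range condition holds. At any one probe and coordinate, the $K$ dithers are independent. The collection $U$ of all dithers is independent of the probes and the $\hat\theta_i$ taken together.
- **(A6)** *Student fit.* $\hat\theta\in\Theta$ and $\mathcal L_m(\hat\theta)\le\min_\Theta\mathcal L_m+\varepsilon_{\rm fit}$.

For $\delta\in(0,1)$, the source's constants are
$$C_K(b)=\frac{L^2}{6K(2^b-1)^2}=\frac{\Delta^2}{24K},\qquad G_m(\delta)=7C_\Phi D_\Theta\sqrt{\frac{V+\log(1/\delta)}m},$$
$$s_m=\frac{e^{\Delta/2}\Delta/2+\sqrt{2\varepsilon_{\rm fit}}}{\sqrt{\lambda_m}},\qquad \omega=C_\Phi\bigl(3\|\bar\theta-\theta^\star\|+s_m\bigr),\qquad \kappa=e^{2\Delta+4C_\Phi s_m}\,\frac{1+e^{2\Delta}}2.$$
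Our proof produces
$$s=C_\Phi\min\Bigl\{2D_\Theta,\ \frac{\Delta/2+\sqrt{2\varepsilon_{\rm fit}}}{\sqrt{\lambda_m}}\Bigr\},\qquad \gamma=C_\Phi D_\Theta\sqrt{\frac{10\,(1+\log(1/\delta))}m}.$$

**Theorem 4.1 (Training resource law, sharpened).** *Assume (A1)–(A6).*

*(i) Fix $\delta\in(0,1)$. Given $\hat\theta_1,\dots,\hat\theta_K$, the following hold with probability at least $1-\delta$ over the probes:*
$$\mathbb E_UR(\hat P)\le(1+s)\Bigl[\sqrt{R(\bar P)}+\sqrt{\rho\bigl(\gamma+(4+2s+3\Delta)C_K(b)+2\varepsilon_{\rm fit}\bigr)}\Bigr]^2,\tag{1}$$
*and consequently*
$$\mathbb E_UR(\hat P)\le e^\omega\Bigl[\sqrt{R(\bar P)}+\sqrt{\rho\bigl(G_m(\delta)+\kappa(4C_K(b)+2\varepsilon_{\rm fit})\bigr)}\Bigr]^2.\tag{2}$$

*(ii) If $n\to\infty$ and $\varepsilon_{\rm opt}\to0$ while $K$ and $d$ stay fixed, then*
$$\mathbb ER(\bar P)\le(1+o(1))\bigl(\sqrt{d/(2Kn)}+\sqrt{\varepsilon_{\rm opt}}\bigr)^2.$$

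Inequality (2) and part (ii) are exactly Theorem 4.2 of Dubey and Huo (2026a). Inequality (1) implies (2) term by term. Indeed, $s\le C_\Phi s_m$ and $V\ge1$ give
$$1+s\le e^\omega,\qquad \gamma\le G_m(\delta),\qquad \kappa\ge1+2\Delta+4s.$$

The gain is largest for coarse grids and large vocabularies. At $b=4$ and $L=40$, the coefficient of $C_K(b)$ under the root exceeds $3\times10^9$ in (2) and equals $20+2s$ in (1). The number of probes needed to make the probe term small no longer grows with $V$.

## 5 Related work

**Federated distillation.** The closest work is the proof in Appendix C of Dubey and Huo (2026a), which Table 1 compares with ours. We keep their Jensen argument for the codec (our Lemma A.1 and Step 1), their strong convexity argument (Step 2), and their outline for part (ii). All three are proved again below. Our Lemma A.2 starts from the classical three-point identity, which they also use.

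Dubey and Huo (2026b) give an expected-risk variant under additional small-error and sample-size conditions, with a Rademacher-type probe term of order $\sqrt{V\log V/m}$. We know of no other proof of the resource law.

*Table 1: Two lemmas replace the geometric and empirical-process parts of the original proof.*

| Task | Dubey and Huo (2026a) | This paper |
|---|---|---|
| Link the target to the student | Four-part softmax geometry lemma, three-point identity, and a cross-term lemma that integrates Hessians | Lemma A.2 |
| Pass through the quantized teacher | Two further chains of Hessian comparisons and a separate variance bound | Lemma A.2 again |
| Pass from the probes to $Q$ | Symmetrization, bounded differences, and vector contraction (Maurer, 2016) | Lemma A.3, from Markov and Jensen |

**Gaussian perturbation.** Lemma A.3 is a PAC-Bayes argument (McAllester, 1999) in the log-Laplace form of Zhang (2006) and Catoni (2007). Translated Gaussians were used in this way by Langford and Shawe-Taylor (2002), and by Kakade and Ng (2004) to bound log-loss regret. Nakakita (2024) proves dimension-free uniform concentration for binary logistic regression. Lemire Paquin et al. (2026) describe how convexity removes the perturbation, and develop a Rademacher-based alternative whose multiclass bound depends on the number of classes. Our addition is to bound the cost of the perturbation by the codec argument, which has no such dependence.

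**Triangle inequalities for divergences.** Relatives of Lemma A.2 underlie group privacy, under sub-Gaussian or Rényi hypotheses (Dwork and Rothblum, 2016; Bun and Steinke, 2016). Factors linear in a bound on the log-likelihood ratio are familiar from comparisons of KL and Hellinger distances (Birgé and Massart, 1998). The two scalar estimates in our proof are of standard Bernstein type.

## 6 Discussion

Both obstacles turn out to cost the same factor $1+s$. The triangle inequality puts it on the risk of $\bar P$, and the probe bound puts it on the remaining terms. It therefore appears only once in front of (1).

**Practical takeaways.** The curvature $\lambda_m$ is used only to bound $\|\hat\theta-\bar\theta\|$. If the probes do not identify the parameter, (1) still holds with $s=2C_\Phi D_\Theta$.

**Limitations and outlook.** Like the original, the theorem concerns softmax-linear models, and part (ii) is asymptotic. Polynomial constants do not make the bound numerically small at 4 bits and a few nodes. Lemma A.3 carries a multiplicative factor, so it replaces the source's additive generalization lemma in this proof without implying that lemma. We do not claim that the rate $m^{-1/2}$ is optimal.

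## Appendix A. Proofs for Section 4

Replacing $(\Phi,\theta)$ by $(\Phi/C_\Phi,\,C_\Phi\theta)$ changes neither the predictors nor $s$ and $\gamma$. We therefore take $C_\Phi=1$, so that $\|\Phi(x)w\|_\infty\le\|w\|$, and write $D=D_\Theta$.

### A.1 Lemmas for Theorem 4.1

All distributions on tokens below have full support, and $\mathbb E_qu=\sum_vq_vu_v$. Adding $u$ to the logits of $q$ gives the distribution $q^u_v=q_ve^{u_v}/\mathbb E_qe^u$. By definition,
$$\mathrm{KL}(p\|q^u)=\mathrm{KL}(p\|q)+\log\mathbb E_qe^u-\mathbb E_pu.\tag{3}$$
If $\|u\|_\infty\le t$, then
$$|\log(q_v^u/q_v)|\le2t,\qquad \mathrm{KL}(q\|q^u)\le\min\{2t,\ t^2/2\}.\tag{4}$$
The bound $t^2/2$ is Taylor's formula for $\tau\mapsto\log\mathbb E_qe^{\tau u}$, whose second derivative is the variance of $u$ under $q^{\tau u}$.

**Lemma A.1 (Cost of noise).** *If $u$ is random, with $\mathbb Eu_v=0$ and $\mathbb Ee^{u_v}\le e^c$ for all $v$, then $\mathbb E\,\mathrm{KL}(p\|q^u)\le\mathrm{KL}(p\|q)+c$.*

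*Proof.* Take expectations in (3) and apply Jensen's inequality to the logarithm. ∎

**Lemma A.2 (Triangle inequality and reversal).** *If $|\log(q'_v/q_v)|\le2t$ for all $v$, then for every $p$,*

*(a)* $\ \sqrt{\mathrm{KL}(p\|q')}\le\sqrt{(1+t)\,\mathrm{KL}(p\|q)}+\sqrt{\mathrm{KL}(q\|q')}$;

*(b)* $\ \mathrm{KL}(q'\|q)\le(1+2t)\,\mathrm{KL}(q\|q')$.

*Proof.* Let $\phi(y)=y\log y-y+1=\int_1^y\log w\,dw$, $\psi(z)=e^z-1-z$, and $z_\pm=\max\{\pm z,0\}$. Then
$$|y-1|\le\sqrt{2\phi(y)}+\phi(y)/2,\qquad z^2\le(2+z_-)\,\psi(z).\tag{5}$$
For $y\le1$, integrating $\log w\le w-1$ gives $\phi(y)\ge(y-1)^2/2$. For $y\ge1$, integrating $\log w\ge2-2/\sqrt w$ gives $\phi(y)\ge2(\sqrt y-1)^2$, that is, $y\le(1+\sqrt{\phi(y)/2})^2$. This proves the first inequality. The second is clear for $z\ge0$, and for $z<0$ it rearranges to $\tanh(|z|/2)\le|z|/2$.

Now put $y=p/q$ and $z=\log(q'/q)$ coordinatewise. Then $A:=\mathrm{KL}(p\|q)=\mathbb E_q\phi(y)$ and $B:=\mathrm{KL}(q\|q')=\mathbb E_q\psi(z)$. By (5), $|z|\le2t$, and Cauchy–Schwarz,
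$$\mathrm{KL}(p\|q')=A+B-\mathbb E_q[(y-1)z]\le A+B+\sqrt{2A\cdot(2+2t)B}+tA.$$
The right side equals $(\sqrt{(1+t)A}+\sqrt B)^2$, which proves (a). For (b), apply $\mathbb E_q$ to $\phi(e^z)=z^2+(z-1)\psi(z)\le(1+z_+)\psi(z)$. ∎

For the last lemma, fix $\bar\theta\in\Theta$ and define, for all $\theta\in\mathbb R^d$,
$$f_\theta(x)=\mathrm{KL}\bigl(p_{\bar\theta}(x)\|p_\theta(x)\bigr),\qquad F(\theta)=\mathbb E_Qf_\theta,\qquad F_m(\theta)=\frac1m\sum_lf_\theta(x_l).$$
By (4), $0\le f_\theta\le2\|\theta-\bar\theta\|$, so the Gaussian integrals below are finite.

**Lemma A.3 (From the probes to $Q$).** *With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$F(\theta)\le(1+\|\theta-\bar\theta\|)\,(F_m(\theta)+\gamma).$$

*Proof.* Put $\beta=\log(1/\delta)$, $\Lambda(\theta)=-2\log\mathbb E_Qe^{-f_\theta/2}$, and $W=\frac m2(\Lambda-F_m)$. Since the probes are i.i.d., $\mathbb Ee^{W(\theta)}=1$ for each $\theta\in\mathbb R^d$.

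*Add noise.* Let $g\sim N(0,\sigma^2\mathrm{Id})$ be independent of the probes. By Markov's inequality, $\log\mathbb E_ge^{W(g)}\le\beta$ with probability at least $1-\delta$. Work on this event and take any $\theta\in\Theta$. Translating the Gaussian by $\theta$ and applying Jensen's inequality gives
$$\beta\ge\log\mathbb E_g\exp\Bigl(W(\theta+g)-\frac{2\theta^\top g+\|\theta\|^2}{2\sigma^2}\Bigr)\ge\mathbb E_gW(\theta+g)-\frac{D^2}{2\sigma^2}.\tag{6}$$

*Remove it.* Each coordinate of $\Phi(x)g$ is a centered Gaussian of variance at most $\sigma^2$. Lemma A.1 therefore gives
$$\mathbb E_gF_m(\theta+g)\le F_m(\theta)+\sigma^2/2.$$
By (3) and Jensen, $f_{\theta+g}-f_\theta\ge(p_\theta-p_{\bar\theta})^\top\Phi g$ at each context. The right side is a centered Gaussian of variance at most $4\sigma^2$, so $\mathbb E_ge^{-f_{\theta+g}/2}\le e^{-f_\theta/2+\sigma^2/2}$. Hence
$$\mathbb E_g\Lambda(\theta+g)\ge-2\log\mathbb E_Q\mathbb E_ge^{-f_{\theta+g}/2}\ge\Lambda(\theta)-\sigma^2.$$
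Insert both bounds in (6) and take $\sigma^2=D\sqrt{2/(3m)}$:
$$\Lambda(\theta)-F_m(\theta)\le\frac{3\sigma^2}2+\frac{D^2}{m\sigma^2}+\frac{2\beta}m=D\sqrt{\frac6m}+\frac{2\beta}m.\tag{7}$$

*Conclude.* Since $-\log a\ge1-a$ and $1-e^{-a}\ge a/(1+a)$,
$$\Lambda(\theta)\ge\mathbb E_Q\frac{f_\theta}{1+f_\theta/2}\ge\frac{F(\theta)}{1+\|\theta-\bar\theta\|}.$$
If $\beta\le mD^2$, the right side of (7) is at most $D(\sqrt6+2\sqrt\beta)/\sqrt m\le\gamma$, and the lemma follows. Otherwise (4) already gives $F(\theta)\le2D^2\le\gamma$. ∎

### A.2 Proof of Theorem 4.1

*Part (i).* Condition on $\hat\theta_1,\dots,\hat\theta_K$. By (A4), $\bar\theta\in\Theta$ and the probes are still i.i.d. from $Q$. Fix probes for which $\lambda_m>0$ and the conclusion of Lemma A.3 holds. Then $s$ is a constant, and by (A5) the law of the dither is unchanged. Write $\bar p_l=p_{\bar\theta}(x_l)$ and $\hat p_l=p_{\hat\theta}(x_l)$.

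*Step 1: the dither.* The number $(z_v+U_v+L)/\Delta$ that the codec rounds is uniform on an interval of length one. Each decoding error is therefore uniform on $[-\Delta/2,\Delta/2]$. Centering does not change a softmax, so $\tilde p_l=\bar p_l^{\,\nu}$, where $\nu$ is the average of the $K$ error vectors at probe $l$. With $a=\Delta/(2K)$, independence across nodes gives
$$\|\nu\|_\infty\le\Delta/2,\qquad\mathbb E_U\nu_v=0,\qquad\mathbb E_Ue^{\nu_v}=\Bigl(\frac{\sinh a}a\Bigr)^K\le e^{Ka^2/6}=e^{C_K(b)}.$$
Here $\sinh(a)/a\le e^{a^2/6}$ by comparison of power series. By Lemma A.1, $N:=\frac1m\sum_l\mathrm{KL}(\bar p_l\|\tilde p_l)$ satisfies $\mathbb E_UN\le C_K(b)$.

*Step 2: the radius.* The matrix in (A2) is the Hessian of $\mathcal L_m$. The minimizer $\theta_m$ of $\mathcal L_m$ over $\Theta$ therefore satisfies
$$\tfrac12\lambda_m\|\theta-\theta_m\|^2\le\mathcal L_m(\theta)-\mathcal L_m(\theta_m)\qquad(\theta\in\Theta).$$
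The right side is at most $\varepsilon_{\rm fit}$ at $\hat\theta$. At $\bar\theta$ it is at most $\mathcal L_m(\bar\theta)\le\Delta^2/8$, by (4). Since $\Theta$ also has diameter at most $2D$, we get $\|\hat\theta-\bar\theta\|\le s$.

*Step 3: on the probes.* Up to an additive constant, the logits of $\tilde p_l$ and $\hat p_l$ differ by at most $s+\Delta/2$. By (4), Lemma A.2(a), and $(x+y)^2\le2x^2+2y^2$,
$$\mathrm{KL}(\bar p_l\|\hat p_l)\le(2+2s+\Delta)\,\mathrm{KL}(\bar p_l\|\tilde p_l)+2\,\mathrm{KL}(\tilde p_l\|\hat p_l).$$
By (A6) and Lemma A.2(b), $\mathcal L_m(\hat\theta)\le\mathcal L_m(\bar\theta)+\varepsilon_{\rm fit}\le(1+\Delta)N+\varepsilon_{\rm fit}$. Averaging over $l$ and the dither gives
$$\mathbb E_UF_m(\hat\theta)\le(4+2s+3\Delta)\,C_K(b)+2\varepsilon_{\rm fit}.\tag{8}$$

*Step 4: on the target.* Apply Lemma A.2(a) with $t=s$ to $p_{\theta^\star}(X)$, $p_{\bar\theta}(X)$, and $p_{\hat\theta}(X)$. Take $L^2$ norms over $X\sim P^\star_X$ and $U$, and use $P_X^\star\le\rho Q$:
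$$\sqrt{\mathbb E_UR(\hat P)}\le\sqrt{(1+s)R(\bar P)}+\sqrt{\rho\,\mathbb E_UF(\hat\theta)}.$$
Lemma A.3 gives $F(\hat\theta)\le(1+s)(F_m(\hat\theta)+\gamma)$ for every value of the dither. Together with (8), this proves (1). The comparison after the theorem then gives (2).

*Part (ii).* The errors $e_i$ are independent, with $\mathbb E\|e_i\|_I^2=(1+o(1))\,d/n$ and means $o(n^{-1/2})$. Their average thus has mean squared $I$-norm $(1+o(1))\,d/(Kn)$. By (A4) and Minkowski's inequality,
$$\tfrac12\,\mathbb E\|\bar\theta-\theta^\star\|_I^2\le(1+o(1))\bigl(\sqrt{d/(2Kn)}+\sqrt{\varepsilon_{\rm opt}}\bigr)^2.$$
The smooth function $\theta\mapsto R(P_\theta)$ has value zero, gradient zero, and Hessian $I\succ0$ at $\theta^\star$. By (4), it is at most $2D^2$ on $\Theta$. For each $\eta>0$, Taylor's theorem therefore gives a $t>0$ such that
$$\mathbb ER(\bar P)\le\tfrac{1+\eta}2\,\mathbb E\|\bar\theta-\theta^\star\|_I^2+2D^2\,\mathbb P\bigl(\|\bar\theta-\theta^\star\|_I>t\bigr).$$
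Once $\sqrt{2\varepsilon_{\rm opt}}\le t/2$, the last event forces $\|e_i\|_I>t/2$ for some $i$. By (A1) its probability is $o(1/n)$, which is negligible against $d/(2Kn)$. Since $\eta$ is arbitrary, (ii) follows. ∎
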